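\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\re}{Re}

\title{The Perron iteration and the second eigenvalue of a reversible Markovian Binary Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which supercritical Markovian Binary Trees are solved by the Perron
iteration of Meini and Poloni, when each iterate is scaled so that its matrix
has Perron value one. Suppose that individuals change type according to an
irreducible reversible Markov chain and split into two of their own type. Then
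the iteration converges from every positive starting direction if and only if
the second eigenvalue of the mean matrix is less than one. For general
reversible trees, the same condition characterizes local convergence and
forces all orbits contained in the unit cube to converge. Without
reversibility, we obtain the spectrum of the Jacobian from a Markov chain on
the surviving lineages. Examples show that the iteration can be unstable
arbitrarily close to criticality, and that symmetrizing the bilinear form can
make it unstable.
\end{abstract}

\section{Introduction}
Let $a\in\R^n$ be nonnegative, let $b:\R^n\times\R^n\to\R^n$ be a bilinear map
with nonnegative coefficients $b_{ijk}$, and suppose that $e=(1,\dots,1)^T$
solves
\begin{equation}\label{qve}
x=a+b(x,x).
\end{equation}
These data describe a Markovian Binary Tree (MBT), in which an individual of
type $i$ dies with probability $a_i$ and is replaced by two individuals of
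types $j$ and $k$ with probability $b_{ijk}$. The extinction probabilities
form the minimal nonnegative solution $x^\ast$ of \eqref{qve}. The tree is
supercritical if its mean matrix $R=b(e,\cdot)+b(\cdot,e)$ has spectral radius
$\rho(R)>1$.

The vector $x^\ast$ can be computed by functional iterations \cite{BKT} or by
Newton's method \cite{HLR}, for which polynomial complexity bounds are known
\cite{ESY}. These methods slow down as $\rho(R)$ approaches one. Meini and
Poloni \cite{MP} observed that the survival probability $y^\ast=e-x^\ast$
solves
\[
y=H_yy,\qquad H_y=R-b(y,\cdot),
\]
and proposed the \emph{Perron iteration}, in which $y_{k+1}$ is a suitably
scaled Perron vector of $H_{y_k}$. They proved that its local convergence
factor tends to zero along an analytic family of irreducible trees that
becomes critical. They also reported divergence for a strongly supercritical
tree. Bini, Meini and Poloni \cite{BMP} showed that a limit $y\le e$ of the
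iteration is the desired solution. On the basis of experiments, they
recommended replacing $b$ by its symmetric part. Neither paper gives a
convergence criterion that can be checked on the data of a given tree, or
proves convergence from a distant starting point.

We ask which feature of the tree decides whether the iteration converges. The
distance from criticality does not: for every value of $\rho(R)$ in $(1,2)$
there is a tree with two types for which $y^\ast$ is unstable. To obtain an
exact answer we use the freedom, pointed out in \cite{MP}, to choose the
scaling. We require $\rho(H_{y_k})=1$ at every step, and call this the
\emph{spectral normalization}.

With this normalization the iteration depends, up to a diagonal change of
variables, only on the \emph{skeleton} of the tree, formed by the lineages
that never die out. Following the left child from one bifurcation of the
skeleton to the next gives a Markov chain on the types. If its eigenvalues are
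$1,\nu_2,\dots,\nu_n$, then those of the Jacobian of the iteration are $0$ and
$\nu_j/(\nu_j-1)$. This holds for every choice of the bilinear form. It leads
to an example in which $y^\ast$ is attracting for $b$ and for its transpose,
but unstable for their average.

Our main results concern \emph{reversible} trees, defined in
Section~\ref{rev}. For these, $R$ has real eigenvalues
$\lambda_1>\lambda_2\ge\dots\ge\lambda_n$, and the answer is the condition
\begin{equation}\label{cond}
\lambda_2<1.
\end{equation}
If it holds, $y^\ast$ is attracting and every orbit that stays in the unit
cube converges to it. If $\lambda_2=1$, orbits of period two accumulate at
$y^\ast$, and if $\lambda_2>1$, then $y^\ast$ is unstable. For the subclass of
reversible branching chains no assumption on the orbit is needed: condition
\eqref{cond} is necessary and sufficient for convergence from every positive
starting direction. For these chains we also bound the error at every step.
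Reversibility cannot be dropped from the criterion.

The Perron iteration is a self-consistent field (SCF) iteration. For Hermitian
problems, the local rate of SCF is known to be the spectral radius of an
operator that depends on the solution \cite{UJR,BLL}, and damping gives local
convergence under nondegeneracy and gap assumptions \cite{CKL}. Bai and Lu
\cite{BL} prove global convergence for a class of monotone problems, whose
nonlinearity has the sign opposite to ours. Our global analysis is closest to
that of Canc\`es and Le Bris \cite{CLB}, who explain why the Roothaan
algorithm may either converge or oscillate between two states. We borrow their
idea of a Lyapunov function of two consecutive iterates. The function used
here is different, and its monotonicity comes from the Lorentzian signature
that \eqref{cond} gives to $R-I$.

Section~\ref{assume} fixes the hypotheses. Section~\ref{skel} introduces the
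normalization and the skeleton, and Section~\ref{rev} the reversible trees.
The convergence theorems are proved in Section~\ref{conv}.
Section~\ref{examples} contains three examples, and Section~\ref{conclude}
lists what remains open.

\section{Assumptions on the tree}\label{assume}
Inequalities between vectors or matrices are componentwise, $u\circ v$ is the
componentwise product, and $D_u$ is the diagonal matrix with diagonal $u$.

Throughout the paper $n\ge2$, the matrix $R$ is irreducible, $\rho(R)>1$, and
$x^\ast>0$. The last condition holds whenever $a>0$. Supercriticality gives
$y^\ast\ne0$ \cite[Section V.3]{AN}. For $y<e$ the matrix
$H_y=b(\cdot,e)+b(e-y,\cdot)$ is nonnegative and irreducible. By the
Perron--Frobenius theorem, therefore, $y^\ast>0$ and $\rho(H_{y^\ast})=1$. Set
\[
K=b(\cdot,y^\ast),\qquad M=I-b(x^\ast,\cdot)-b(\cdot,x^\ast).
\]
Then
\begin{equation}\label{MK}
I-H_{y^\ast}=M-K,\qquad My^\ast=b(y^\ast,y^\ast).
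\end{equation}
Since $0\le I-M=H_{y^\ast}-K$, with $K$ nonnegative and nonzero, we have
$\rho(I-M)<1$ and $M^{-1}\ge0$.

We need the following known uniqueness property (compare
\cite[Theorem~3]{BMP}):
\begin{equation}\label{uniq}
0<u\le e,\quad H_uu=u\qquad\Longrightarrow\qquad u=y^\ast.
\end{equation}
Indeed, $u\le y^\ast$ by the minimality of $x^\ast$, so
$H_u\ge H_{y^\ast}$. Both matrices are irreducible with spectral radius one,
hence they coincide. Thus $u$ is a multiple of $y^\ast$, and
$b(u,\cdot)=b(y^\ast,\cdot)\ne0$ gives $u=y^\ast$.

\section{The spectral normalization and the skeleton}\label{skel}
Let $v^\ast$ be a left Perron vector of $H_{y^\ast}$, and put
$\ell^T=v^{\ast T}M=v^{\ast T}K$. The gradient of $y\mapsto\rho(H_y)$ at
$y^\ast$ is $-\ell/(v^{\ast T}y^\ast)$, and
$\ell^Ty^\ast=v^{\ast T}b(y^\ast,y^\ast)>0$. Near $y^\ast$, the set
\[
\Sigma=\{y:\rho(H_y)=1\}
\]
is therefore a smooth hypersurface, transversal to the rays from the origin.
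Its tangent space at $y^\ast$ is $\ker\ell^T$. For $y$ near $y^\ast$, let
$F(y)$ be the Perron vector of $H_y$ that lies on this piece of $\Sigma$. The
map $F$ is smooth and fixes $y^\ast$. We write $JF$ for its Jacobian at
$y^\ast$. We call $y^\ast$ \emph{attracting} if $\rho(JF)<1$ and
\emph{unstable} if $\rho(JF)>1$.

To discuss orbits far from $y^\ast$, we define a \emph{Perron sequence} to be
a sequence of positive vectors such that
\begin{equation}\label{seq}
H_{y_k}y_{k+1}=y_{k+1},\qquad k=0,1,2,\dots
\end{equation}
When $H_{y_k}$ is nonnegative and irreducible, \eqref{seq} says exactly that
$\rho(H_{y_k})=1$ and that $y_{k+1}$ is a Perron vector of $H_{y_k}$. Thus the
Perron sequences near $y^\ast$ are the orbits of $F$ on $\Sigma$. If
$y_k=t_ku_k$ with $\norm{u_k}_1=1$, then \eqref{seq} reads
\begin{equation}\label{pencil}
(R-I)u_{k+1}=t_k\,b(u_k,u_{k+1}).
\end{equation}
A single generalized eigenproblem gives both the scale of the current iterate
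and the direction of the next.

Let $D=D_{y^\ast}$ and define
\[
S(u,v)=D^{-1}M^{-1}b(Du,Dv),\qquad P=S(\cdot,e)=D^{-1}M^{-1}KD.
\]
The coefficients of $S$ are nonnegative, and $S(e,e)=e$ by \eqref{MK}. Hence
$S$ defines an MBT without deaths, and $P$ is a stochastic matrix.

This MBT comes from the classical decomposition of a supercritical process
\cite[Section I.12]{AN}. Condition on survival and keep only the individuals
with infinitely many descendants. Among them, one of type $i$ has a single
child, of type $j$, with probability $(D^{-1}(I-M)D)_{ij}$. It has two
children, of types $j$ and $k$, with probability
$b_{ijk}y^\ast_jy^\ast_k/y^\ast_i$. The expansion $M^{-1}=\sum_m(I-M)^m$ shows
that $S_{ijk}$ is the probability that the first bifurcation produces the
types $j$ and $k$. We call $S$ the \emph{skeleton}. The matrix $P$ gives the
type of the left child at that bifurcation.

\begin{theorem}\label{conj}
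A sequence $\{y_k\}$ is a Perron sequence for $b$ if and only if
$\{D^{-1}y_k\}$ is a Perron sequence for $S$.
\end{theorem}
\begin{proof}
The matrix associated with $S$ and a vector $g$ is
$\widehat H_g=S(\cdot,e)+S(e-g,\cdot)$. Writing $e=x^\ast+y^\ast$ in the
definition of $H_{Dg}$, we find
\[
I-H_{Dg}=M-b(\cdot,y^\ast)-b(y^\ast-Dg,\cdot)=MD(I-\widehat H_g)D^{-1}.
\]
Hence $H_{Dg}$ fixes $Df$ if and only if $\widehat H_g$ fixes $f$.
\end{proof}

Long stretches without a bifurcation of the skeleton, which are typical of a
nearly critical tree, thus have no effect on the iteration except through the
way they mix the types.

\section{Reversible trees and branching chains}\label{rev}
We call an MBT \emph{reversible} if there is a scalar product $(u,v)=u^TWv$
for which the trilinear form
\[
T(u,v,z)=(b(u,v),z)
\]
is invariant under all permutations of its arguments. In particular
$b(u,v)=b(v,u)$. For instance, a tree is reversible if $\pi_ib_{ijk}$ is
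symmetric in $i,j,k$ for some vector $\pi>0$.

For a reversible tree each $b(u,\cdot)$ is self-adjoint, and so are $R$,
$H_y$, $K$ and $M$. We denote the eigenvalues of $R$ by
$\lambda_1>\lambda_2\ge\dots\ge\lambda_n$, and we introduce the symmetric form
\[
\ip uv=((R-I)u,v),\qquad q(u)=\ip uu.
\]
In this notation, \eqref{seq} and the equation for $y^\ast$ become
\begin{equation}\label{weak}
\ip{y_{k+1}}z=T(y_k,y_{k+1},z),\qquad \ip{y^\ast}z=T(y^\ast,y^\ast,z)
\qquad(z\in\R^n).
\end{equation}

Our principal examples are the following. Individuals change type in
continuous time according to an irreducible Markov generator $Q$. An
individual of type $i$ splits into two of the same type at rate $\beta_i>0$
and dies at rate $\delta_i\ge0$, where $\delta\ne0$. The corresponding MBT is
\[
a=L^{-1}\delta,\qquad b(u,v)=L^{-1}(\beta\circ u\circ v),\qquad
L=D_{\beta+\delta}-Q,
\]
and $a>0$ because $L^{-1}>0$. We call it a \emph{branching chain}. With
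$A=Q+D_{\beta-\delta}$ we have
\begin{equation}\label{LA}
R=2L^{-1}D_\beta,\qquad L(H_y-I)=A-D_{\beta\circ y}.
\end{equation}
Thus $y^\ast$ solves the discrete diffusive logistic equation
$Ay=\beta\circ y\circ y$. The case $n=2$ is the speciation and extinction
model of \cite{MMO}.

For a branching chain the iteration never breaks down. If $u>0$, the matrix
$D_{\beta\circ u}^{-1}A$ is irreducible and has nonnegative off-diagonal
entries. It therefore has a unique positive eigenvector $\Phi(u)$ of unit
$1$-norm. The corresponding eigenvalue $t(u)$ is simple and has maximal real
part. Moreover $t(u)>0$, because the Perron vector $r$ of $R$ satisfies
$Ar=2(1-1/\rho(R))\,\beta\circ r>0$. By \eqref{pencil} and \eqref{LA}, every
positive direction is the start of exactly one Perron sequence, which is
computed by Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\begin{algorithmic}
\STATE Choose $u_0>0$ with $\norm{u_0}_1=1$
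\FOR{$k=0,1,2,\dots$}
\STATE Compute the Perron pair $t(u_k)$, $\Phi(u_k)$ of $D_{\beta\circ u_k}^{-1}A$
\STATE $y_k\leftarrow t(u_k)\,u_k$
\STATE $u_{k+1}\leftarrow\Phi(u_k)$
\ENDFOR
\end{algorithmic}
\caption{The spectrally normalized iteration for a branching chain}\label{alg}
\end{algorithm}

A \emph{reversible branching chain} is one for which $D_\pi Q$ is symmetric
for some $\pi>0$. This is automatic if $Q$ is tridiagonal, and in particular
if $n=2$. Such a chain is a reversible MBT, with
\[
W=D_\pi L,\qquad T(u,v,z)=\sum_i\pi_i\beta_iu_iv_iz_i,\qquad q(u)=u^TD_\pi Au.
\]
All the $\lambda_j$ are positive, since $(Rz,z)=2T(e,z,z)$. By the law of
inertia, \eqref{cond} says that all eigenvalues of $A$ but one are negative.

Along a Perron sequence of such a chain, $A-D_{\beta\circ y_k}$ has a positive
null vector, so its largest eigenvalue is zero. Equivalently,
\begin{equation}\label{top}
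q(z)\le T(y_k,z,z)\qquad(z\in\R^n).
\end{equation}
The same holds with $y^\ast$ in place of $y_k$. Hence $1$ is the largest
eigenvalue of $H_{y_k}$ even if this matrix has negative entries, and
$y_{k+1}$ is the maximal eigenvector that \cite{MP} prescribes in that case.

\section{Convergence analysis}\label{conv}

\subsection{Spectrum of the Jacobian}
In this subsection the tree need not be reversible.

\begin{theorem}\label{spec}
The eigenvalue $1$ of $P$ is simple. If $\nu_2,\dots,\nu_n$ are the other
eigenvalues of $P$, then the eigenvalues of $JF$ are
\[
0\qquad\text{and}\qquad\mu_j=\frac{\nu_j}{\nu_j-1},\quad j=2,\dots,n.
\]
Hence $y^\ast$ is attracting if and only if $\max_{j\ge2}\re\nu_j<1/2$, and
unstable if and only if $\max_{j\ge2}\re\nu_j>1/2$.
\end{theorem}
\begin{proof}
The matrix $N=M^{-1}K$ is similar to $P$. By \eqref{MK}, the kernel of $I-N$
is spanned by $y^\ast$. Since $\ell^TN=\ell^T$ and $\ell^Ty^\ast>0$, the
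eigenvalue $1$ is simple, and $V=\ker\ell^T$ is the complementary invariant
subspace.

The values of $F$ lie in $\Sigma$, so the range of $JF$ lies in $V$. The
eigenvalues of $JF$ are therefore $0$ and those of its restriction to $V$. On
$\Sigma$ we have $H_yF(y)=F(y)$. Differentiating at $y^\ast$ in a direction
$z\in V$ gives $(M-K)\,JF\,z=-Kz$. Thus $JF|_V=(N|_V-I)^{-1}N|_V$. Finally,
$\abs{\nu}^2-\abs{\nu-1}^2=2\re\nu-1$.
\end{proof}

The theorem also determines how much damping is needed. For $0<\omega\le1$,
the Jacobian of $(1-\omega)y+\omega F(y)$ has the eigenvalues $1-\omega$ and
$1-\omega/(1-\nu_j)$. Its spectral radius is less than one exactly when
$\omega<2(1-\max_{j\ge2}\re\nu_j)$, and this bound is always positive.

The normalization used in \cite{MP} is $w^T(u-H_uu)=0$, for a fixed $w>0$. Let
$F_w$ be the resulting map. Since $F_w(y)$ is a scalar multiple of $F(y)$, the
range of $JF_w-JF$ lies in the span of $y^\ast$. Differentiating the
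normalization gives $w^TM\,JF_w=0$. Therefore
\begin{equation}\label{resid}
JF_w=\Bigl(I-\frac{y^\ast w^TM}{w^TMy^\ast}\Bigr)JF,
\qquad\text{and in particular}\qquad JF_{v^\ast}=JF.
\end{equation}
The algorithm of \cite{MP} takes for $w$ the left Perron vector of $R$. So
Theorem~\ref{spec} applies to it whenever $R$ and $H_{y^\ast}$ have the same
left Perron vector. It applies for every tree if $w$ is replaced at each step
by the left Perron vector of $H_{y_k}$, because the derivative of $w$ is then
multiplied by a residual that vanishes at $y^\ast$.

For a branching chain, \eqref{LA} gives
$N=(2I-D_{\beta\circ y^\ast}^{-1}A)^{-1}$. If $1,\tau_2,\dots,\tau_n$ are the
eigenvalues of $D_{\beta\circ y^\ast}^{-1}A$, we obtain
\begin{equation}\label{mutau}
\mu_j=\frac1{\tau_j-1}.
\end{equation}

\subsection{Local convergence for reversible trees}
The matrix $P$ depends on the unknown solution. For reversible trees the
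position of its eigenvalues relative to $1/2$ can be read from $R$.

\begin{theorem}\label{local}
Let the MBT be reversible. If $\lambda_2<1$, then $y^\ast$ is attracting. If
$\lambda_2>1$, it is unstable. If $\lambda_2=1$, every neighborhood of
$y^\ast$ contains a nonconstant Perron sequence of period two.
\end{theorem}
\begin{proof}
As $b$ is symmetric, $M=I-R+2K$, that is,
\[
2N-I=M^{-1}(R-I).
\]
The self-adjoint matrix $M$ is positive definite, because $\rho(I-M)<1$.
Hence the $\nu_j$ are real. Order them decreasingly. By Sylvester's law of
inertia, $2\nu_2-1$ has the sign of $\lambda_2-1$, and Theorem~\ref{spec}
gives the first two statements.

Now let $Rz=z$ with $z\ne0$, and consider the equation
\[
(R-I)m=b(m,m)-t^2b(z,z).
\]
For $t=0$ it has the solution $m=y^\ast$, at which its Jacobian with respect
to $m$ is $-M$. For small $t$ it therefore has a solution $m(t)$ tending to
$y^\ast$ as $t\to0$. The positive vectors $y_\pm=m(t)\pm tz$ satisfy
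$(R-I)y_\pm=b(y_+,y_-)$. Hence $H_{y_+}y_-=y_-$ and $H_{y_-}y_+=y_+$.
\end{proof}

\subsection{A Lyapunov function}
Let $\{y_k\}$ be a Perron sequence of a reversible tree. Define
\begin{gather*}
d_k=y_k-y_{k+1},\qquad s_k=y_k-y_{k+2},\\
\sigma_k=-q(d_k),\qquad \gamma_k=T(y_{k+1},s_k,s_k),
\end{gather*}
and
\begin{equation}\label{Lambda}
\Lambda_k=q(y_k)+\sigma_k=2\ip{y_k}{y_{k+1}}-q(y_{k+1}).
\end{equation}

\begin{lemma}\label{ident}
For every $k\ge0$,
\begin{align}
\ip{y_{k+2}}{d_k}&=0,\label{orth}\\
q(s_k)&=2\gamma_k+\sigma_{k+1}-\sigma_k,\label{qs}\\
\Lambda_k-\Lambda_{k+1}&=2\gamma_k+\sigma_{k+1}.\label{decr}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{weak} and the symmetry of $T$, both $\ip{y_{k+2}}{y_k}$ and
$\ip{y_{k+1}}{y_{k+2}}$ equal $T(y_k,y_{k+1},y_{k+2})$. This is \eqref{orth}.

Subtracting two consecutive instances of \eqref{weak} gives
$\ip{d_{k+1}}z=T(y_{k+1},s_k,z)$, so $\gamma_k=\ip{d_{k+1}}{s_k}$. Expanding
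$q(d_k)=q(s_k-d_{k+1})$ yields \eqref{qs}. Finally,
\begin{align*}
2\gamma_k+\sigma_{k+1}
&=2\ip{y_{k+1}-y_{k+2}}{y_k-y_{k+2}}-q(y_{k+1}-y_{k+2})\\
&=2\ip{y_k}{y_{k+1}}-q(y_{k+1})-2\ip{y_k}{y_{k+2}}+q(y_{k+2}).
\end{align*}
By \eqref{orth}, the last expression is $\Lambda_k-\Lambda_{k+1}$.
\end{proof}

If $\lambda_2<1$, the form $q$ is negative definite on a hyperplane, so it
cannot be positive semidefinite on a plane. Consequently,
\begin{equation}\label{lor}
q(u)>0,\quad\ip uz=0,\quad z\ne0\qquad\Longrightarrow\qquad q(z)<0.
\end{equation}
Together with \eqref{orth}, this will give $\sigma_k\ge0$ at any distance from
the solution.

\begin{theorem}\label{cube}
Let the MBT be reversible, with $\lambda_2<1$. Every Perron sequence such that
$y_k\le e$ for all $k$ converges to $y^\ast$.
\end{theorem}
\begin{proof}
For $0\le u\le e$ we have $H_u=b(2e-u,\cdot)\ge R/2$, so $H_u$ is nonnegative
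and irreducible. Suppose that $0<u\le e$ and that $H_uv=v$ for some $v>0$. We
claim that
\begin{equation}\label{two}
q(v)>0,\qquad q(z)\le3T(u,z,z)\quad(z\in\R^n).
\end{equation}
Since $H_u$ is self-adjoint, $Wv$ is a left eigenvector for its Perron value
$1$. It is positive because $v^TWv>0$. Hence $q(v)=(Wv)^Tb(u,v)>0$. Next,
$\abs{2e-3u}\le2e-u$, so the entries of $b(2e-3u,\cdot)$ are bounded in
modulus by those of $H_u$. The self-adjoint matrix
$b(2e-3u,\cdot)=R-3b(u,\cdot)$ thus has spectral radius at most one, which
gives the second inequality.

By \eqref{two}, $q(y_k)>0$ for $k\ge1$. Then \eqref{orth} and \eqref{lor} give
$\sigma_k\ge0$ for all $k$. Also $q(s_k)\le3\gamma_k$, which by \eqref{qs}
means that $\gamma_k\ge\sigma_{k+1}-\sigma_k$. Substituting in \eqref{decr},
we obtain
\[
(\Lambda_k+2\sigma_k)-(\Lambda_{k+1}+2\sigma_{k+1})\ge\sigma_{k+1}.
\]
Since $\Lambda_k+2\sigma_k=q(y_k)+3\sigma_k>0$ for $k\ge1$, the series
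$\sum\sigma_k$ converges.

Let $u$ be a limit point of $\{y_k\}$. Choose a subsequence along which
$(y_k,y_{k+1},y_{k+2})\to(u,u',u'')$. The matrices $H_u$, $H_{u'}$, $H_{u''}$
have spectral radius one, whereas $\rho(H_0)>1$, so none of the three vectors
is zero. From $H_uu'=u'$ and $H_{u'}u''=u''$ we get $u'>0$ and $u''>0$, and
\eqref{two} gives $q(u'')>0$. In the limit $\ip{u''}{u-u'}=0$ and
$q(u-u')=0$. Hence $u=u'$ by \eqref{lor}, and $u=y^\ast$ by \eqref{uniq}. The
sequence is bounded, so it converges to $y^\ast$.
\end{proof}

\subsection{Global convergence for reversible branching chains}
The iterates of Algorithm~\ref{alg} may leave the unit cube. The next theorem
puts no restriction on them.

\begin{theorem}\label{main}
Consider Algorithm~\ref{alg} for a supercritical reversible branching chain.
\begin{enumerate}
\item The sequence $\{y_k\}$ converges to $y^\ast$ for every $u_0>0$ if and
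only if $\lambda_2<1$. If $\lambda_2>1$, the vectors $u_0$ for which
$y_k\to y^\ast$ form a set of measure zero in the simplex.
\item For some $\eta$ with $\min_iy^\ast_i\le\eta\le\max_iy^\ast_i$,
\[
\rho(JF)=\frac{\eta\lambda_2}{\eta\lambda_2+2(1-\lambda_2)}.
\]
\item Let $\lambda_2<1$, and set $E_k=\Lambda_k-q(y^\ast)$ and
$\theta_k=\norm{y_{k+1}}_\infty\lambda_2/(1-\lambda_2)$. For every $u_0>0$ and
every $k\ge1$,
\begin{gather*}
0\le E_k\le\frac{\theta_k}{1+\theta_k}\,E_{k-1},\\
\sum_i\pi_i\beta_i\,y_{k+1,i}\,(y_{k+1,i}-y^\ast_i)^2\le\frac{\theta_k}2\,E_{k-1}.
\end{gather*}
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{The asymptotic factor.} For $u>0$, let $\tau_2(u)$ be the second largest
eigenvalue of $D_{\beta\circ u}^{-1}A$. It is the second eigenvalue of the
form $q$ relative to the positive definite form $T(u,\cdot,\cdot)$. Since
$D_\beta^{-1}A=2(I-R^{-1})$, we have $\tau_2(e)=2(1-1/\lambda_2)$. The ratio
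$T(u,z,z)/T(e,z,z)$ lies between $\min_iu_i$ and $\max_iu_i$. The
Courant--Fischer theorem therefore gives
\begin{equation}\label{tau}
\tau_2(u)=-\frac{2(1-\lambda_2)}{\eta\lambda_2}
\qquad\text{for some }\eta\in[\min_iu_i,\max_iu_i].
\end{equation}
By \eqref{mutau}, $\rho(JF)=1/(1-\tau_2(y^\ast))$. This proves part 2.

\emph{Boundedness.} Assume $\lambda_2<1$, and write
$\norm z_k^2=T(y_{k+1},z,z)$. Here $\gamma_k=\norm{s_k}_k^2\ge0$ and
$q(y_{k+1})=T(y_k,y_{k+1},y_{k+1})>0$. Lemma~\ref{ident} and \eqref{lor} give
\begin{equation}\label{mono}
\sigma_k\ge0,\qquad\Lambda_k-\Lambda_{k+1}\ge\sigma_{k+1},\qquad
\Lambda_{k+1}\ge q(y_{k+1})>0.
\end{equation}
In particular $\sigma_k\to0$. Expanding $T(y_{k+1},y_k-y^\ast,y_k-y^\ast)$ and
using \eqref{weak}, we find
\begin{equation}\label{sq}
\norm{y_k-y^\ast}_k^2=\ip{y_k}{y_{k+1}}-\ip{y^\ast}{y_{k+1}}.
\end{equation}
It follows that
\[
\sum_i\pi_i\beta_i(y^\ast_i)^2\,y_{k+1,i}=\ip{y^\ast}{y_{k+1}}
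\le\ip{y_k}{y_{k+1}}=\frac{\Lambda_k+q(y_{k+1})}2\le\Lambda_0.
\]
So the positive sequence $\{y_k\}$ is bounded, and with it $\{\theta_k\}$.

\emph{Two estimates.} The vector $y_{k+2}$ belongs to the largest eigenvalue
of $q$ relative to $\norm\cdot_k^2$. The vector $d_k$ is orthogonal to it,
since $T(y_{k+1},y_{k+2},d_k)=\ip{y_{k+2}}{d_k}=0$. Hence
$q(d_k)\le\tau_2(y_{k+1})\norm{d_k}_k^2$, and \eqref{tau} yields
\begin{equation}\label{gap}
\norm{d_k}_k^2\le\tfrac12\theta_k\sigma_k.
\end{equation}
Next, let $z_k=y_{k+1}-y^\ast$ and $h(z)=T(y^\ast,z,z)-q(z)$. By \eqref{top}
the form $h$ is positive semidefinite. Its kernel is that of $I-H_{y^\ast}$,
which is spanned by $y^\ast$. By \eqref{weak},
\begin{align*}
q(z_k)&=T(y_k,y_{k+1},z_k)-T(y^\ast,y^\ast,z_k)\\
&=T(y_{k+1},y_k-y^\ast,z_k)+T(y^\ast,z_k,z_k),
\end{align*}
so $h(z_k)=-T(y_{k+1},y_k-y^\ast,z_k)$. As $d_k=(y_k-y^\ast)-z_k$, we conclude
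that
\begin{equation}\label{pyth}
\norm{d_k}_k^2=\norm{y_k-y^\ast}_k^2+\norm{z_k}_k^2+2h(z_k).
\end{equation}

\emph{Convergence.} By \eqref{gap}, the three nonnegative terms on the right
of \eqref{pyth} tend to zero. A limit point $u$ of $\{y_{k+1}\}$ thus
satisfies $h(u-y^\ast)=0$ and $T(u,u-y^\ast,u-y^\ast)=0$. The first equation
gives $u=cy^\ast$, and the second gives $c(c-1)^2=0$. If $c=0$, passing to the
limit in \eqref{top} would give $q\le0$, contrary to $\lambda_1>1$. Hence
$y_k\to y^\ast$.

\emph{The error bounds.} The sequence $\{E_k\}$ is nonincreasing and tends to
zero, so $E_k\ge0$. By \eqref{Lambda} and \eqref{sq},
$E_k=2\norm{y_k-y^\ast}_k^2-q(z_k)$. We use $-q(z_k)\le h(z_k)$, and then
\eqref{pyth}, \eqref{gap} and \eqref{mono}, to get
\[
E_k\le2\norm{d_k}_k^2\le\theta_k\sigma_k\le\theta_k(E_{k-1}-E_k).
\]
Likewise $\norm{z_k}_k^2\le\norm{d_k}_k^2\le\frac12\theta_kE_{k-1}$. This
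proves part 3.

\emph{Necessity.} If $\lambda_2=1$, Theorem~\ref{local} provides Perron
sequences that do not converge. For $\lambda_2>1$ we use the following
consequence of the center-stable manifold theorem \cite[Theorem~2]{Lee}. Let a
$C^1$ map of a manifold into itself have a nonsingular differential
everywhere. If the differential at a fixed point has an eigenvalue of modulus
greater than one, then the points whose orbits converge to that fixed point
form a set of measure zero.

The map $\Phi$ is a smooth map of the open simplex into itself. Its range lies
in the open subset where $Av>0$. On that subset, sending $v$ to the normalized
vector $D_{\beta\circ v}^{-1}Av$ defines a smooth left inverse of $\Phi$.
Hence the differential of $\Phi$ is nonsingular everywhere. Near
$y^\ast/\norm{y^\ast}_1$, radial projection conjugates $\Phi$ to $F|_\Sigma$.
By Theorem~\ref{local}, the differential at this fixed point has an eigenvalue
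of modulus greater than one. This completes the proof of part 1.
\end{proof}

Suppose that $\lambda_2<1$. By part 3, each step with $y_{k+1}\le e$ satisfies
$E_k\le\lambda_2E_{k-1}$, whatever the dimension and the value of $\lambda_1$.
By part 2, the asymptotic factor is less than $\lambda_2/(2-\lambda_2)$. It is
also at most $\norm{y^\ast}_\infty\lambda_2/(2-2\lambda_2)$. This quantifies
the acceleration near criticality found in \cite{MP}, as long as $\lambda_2$
stays away from one.

\section{Examples}\label{examples}
All values in this section are exact. The first two examples have the form
\[
a=(1-p)e,\qquad b(u,v)=p\,(U_1u)\circ(U_2v),\qquad\tfrac12<p<1.
\]
Here $U_1$ and $U_2$ are stochastic matrices with a common positive stationary
vector, and $U_1+U_2$ is irreducible. Then $\rho(R)=2p$, $y^\ast=(2-1/p)e$ by
\eqref{uniq}, and
\begin{equation}\label{Pex}
P=(2p-1)\bigl(I-(1-p)(U_1+U_2)\bigr)^{-1}U_1.
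\end{equation}
The matrices $R=p(U_1+U_2)$ and $H_{y^\ast}=pU_1+(1-p)U_2$ have the same left
Perron vector. By \eqref{resid}, the conclusions of these two examples hold
for the original algorithm of \cite{MP} as well. The start $y_0=0$ used there
happens to give $y^\ast$ in one step for these trees, but attraction and
instability persist under small perturbations of the data.

\paragraph{Instability close to criticality.}
Let $n=2$, and let $U_1=U_2$ be the symmetric stochastic matrix with second
eigenvalue $\vartheta\in(0,1)$. From \eqref{Pex} and Theorem~\ref{spec},
\[
\rho(JF)=\frac{(2p-1)\vartheta}{1-\vartheta}.
\]
For any value of $\rho(R)=2p\in(1,2)$, the solution is unstable as soon as
$\vartheta>1/(2p)$. This is consistent with \cite{MP}, where the limit is
taken along a fixed family with an irreducible critical endpoint.

\paragraph{Symmetrization can cause instability.}
Let $p=19/20$ and
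\[
U_1=\frac19\begin{pmatrix}6&3&0\\2&1&6\\2&1&6\end{pmatrix},\qquad
U_2=\frac19\begin{pmatrix}6&1&2\\6&1&2\\0&3&6\end{pmatrix},
\]
with common stationary vector $(2,1,2)/5$. The vectors $f=(1,0,-1)^T$ and
$g=(1,-4,1)^T$ are eigenvectors of $U_1+U_2$, with eigenvalues $10/9$ and
$-2/9$. Moreover $U_1f=-U_1g=(5f+g)/9$. Hence
\[
Pf=-Pg=\tfrac9{17}f+\tfrac9{91}g.
\]
The eigenvalues of $P$ are $1$, $0$ and $\frac9{17}-\frac9{91}$, so
$\rho(JF)=666/881<1$. The transposed form $b(v,u)$ gives the same value, since
it is obtained by exchanging types $1$ and $3$.

For the symmetrized form $\frac12(b(u,v)+b(v,u))$, the last factor in
\eqref{Pex} becomes $(U_1+U_2)/2$. The eigenvalues of $P$ are then $1$,
$\frac9{17}$ and $-\frac9{91}$, and $\rho(JF)=9/8>1$. Thus the symmetrization
recommended in \cite{BMP} can make the solution unstable although it is
attracting for both orderings of the children.

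\paragraph{Reversibility is needed.}
Let $n=13$ and $c_i=\varepsilon^{i+1}$ for $1\le i\le n$, with $\varepsilon>0$
small. Read indices cyclically, and let the only nonzero entries of $A$ be
\[
A_{ii}=-c_i,\qquad A_{i,i+1}=2c_i^2/c_{i+1}.
\]
These entries tend to zero with $\varepsilon$. Hence $A$ belongs to the
branching chain with $\beta=e$, $\delta=e-Ae>0$ and $Q=A-D_{Ae}$. We have
$Ac=c\circ c$, so $Rc=c+b(c,c)>c$. The chain is therefore supercritical, and
$y^\ast=c$ by \eqref{uniq}.

The eigenvalues of $A$ are the roots of $\prod_i(1+z/c_i)=2^n$. For $j<n$, the
product has opposite signs at $z=-2c_j$ and $z=-c_j/2$, and its modulus at
both points tends to infinity as $\varepsilon\to0$. So $A$ has $n-1$ distinct
negative eigenvalues. All eigenvalues of $R=2(2I-A)^{-1}$ other than $\rho(R)$
thus lie in $(0,1)$.

On the other hand, $D_c^{-1}A$ is similar to $D_c^{-2}AD_c=2C-I$, where $C$ is
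the cyclic shift. By \eqref{mutau},
\[
\rho(JF)=\frac1{4\sin(\pi/13)}>\frac{13}{4\pi}>1.
\]

\section{Conclusions and open issues}\label{conclude}
With the spectral normalization, the Perron iteration is determined by the
skeleton of the tree, and its stability depends on how quickly the skeleton
forgets types. For a reversible branching chain, the first eigenvalue of $R$
decides whether the population can survive, and the second decides whether the
iteration finds the survival probability from every start.

Our global results do not cover the residual normalization of \cite{MP}. There
the Perron value changes from step to step, and the proof of \eqref{orth} no
longer applies.

For reversible trees other than branching chains, Theorem~\ref{cube} assumes
that the orbit exists and stays in the unit cube. Under \eqref{cond} this
holds near $y^\ast$, but we have not determined all starting points for which
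it holds.

Finally, $M$ and $y^\ast$ do not depend on the bilinear extension of the
quadratic form $b(x,x)$, so $P$ depends linearly on that extension. By
Theorem~\ref{spec}, the best extension for local convergence minimizes
$\max_{j\ge2}\abs{\nu_j/(\nu_j-1)}$ over a polytope of stochastic matrices. We
do not know how to find it without first computing $y^\ast$.

\end{document}
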